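# A CONVERGENT REGULARIZATION OF CONVEX MULTIOBJECTIVE BILEVEL PROBLEMS, WITH SHARP RATES FOR POLYNOMIAL LOWER LEVELS OVER POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strong bilevel problems with convex vector objectives at both levels, compact convex constraints, and properly efficient reactions of the follower. Lahlali, Saissi and Bouihat state that the accumulation points of their scalarized-regularized solutions solve such a problem. We give a counterexample. We then introduce a regularization that relaxes lower level optimality by $\varepsilon$ and penalizes the follower's weights with a parameter $\eta$. If $\varepsilon,\eta\to0$ and $\varepsilon$ stays below a data-dependent threshold $\varepsilon_0(\eta)$, the weights are bounded exactly when the scalarized bilevel problem is solvable. In that case every accumulation point is a properly efficient solution. For $m$ convex polynomial lower level objectives of degree at most $d\ge2$ under linear constraints, the rule $\varepsilon=O(\eta^d)$ suffices, and it cannot be weakened if $m\geq3$ and $d$ is even. Under this rule the values converge at the rate $\eta^{1/(N+1)}$, even when no solution exists, where $N=(d-1)\sum_{i=1}^{m-1}\max\{1,(d-1)/2\}^i$. This rate is sharp for all $m\ge 2$ and even $d$. It rests on a sharp quantitative Arrow–Barankin–Blackwell theorem for the same class. We also characterize all properly efficient solutions by conjugate duality.

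**Keywords.** Bilevel optimization; Conjugate duality; Proper efficiency; Regularization; Scalarization.

**2020 Mathematics Subject Classification.** 90C29, 90C31, 90C46, 91A65.

## 1. INTRODUCTION

We consider the vector bilevel problem

$$(S)\qquad v-\min_{x\in X,\ y\in\mathscr M(x)}F(x,y),$$

in which $\mathscr M(x)$ denotes the properly efficient set of

$$\mathscr P(x)\qquad v-\min_{y\in Y(x)}f(x,y).$$

The components of $F:\mathbb R^p\times\mathbb R^q\to\mathbb R^k$ and $f:\mathbb R^p\times\mathbb R^q\to\mathbb R^m$, $k,m\ge2$, are convex. The constraints come from a nonempty compact convex set $Z$: its projection on $\mathbb R^p$ is $X$, and $Y(x)=\{y:(x,y)\in Z\}$. We assume that $Y(\cdot)$ is lower semicontinuous on $X$. This holds in the case $Z=X\times Y$ treated in [18]. In game terms, the follower accepts only efficient replies with bounded trade-offs, and the leader may choose among them. The feasible set $G=\operatorname{gph}\mathscr M$ need not be convex or closed.

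We first review related work. In [5], Bonnel and Morgan introduced a penalty method for bilevel problems with a vector lower level. Necessary optimality conditions were derived through scalarization in [9], and through the frontier map, under a calmness-type condition, in [17]. A penalty method for optimizing over a properly efficient set appears in [12]. For single level problems, it is known from [14, 21] that limits of approximate properly efficient points need not be properly efficient. The remedy in [21] is to fix a bound on the trade-offs in advance, which in our setting would change the feasible set of $(S)$.

In [18], Lahlali, Saissi and Bouihat adapted the regularization and duality approach of [1] to $(S)$. They minimize a weighted sum of the $F_i$ over the $\varepsilon$-properly efficient replies. Their main result [18, Theorem 3.1] states that all accumulation points of the resulting solutions are properly efficient for $(S)$, and their necessary conditions concern these points. Example 4.1 shows that this statement fails even for linear data.

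Our purpose is to obtain its conclusion with a different regularization, and to make it quantitative. We normalize the follower's weights by $\mu_j\ge1$, allow an error $\varepsilon$ in the weighted lower level problem, and add $\eta\sum_j\mu_j$ to the leader's objective. The coupling of $\varepsilon$ and $\eta$ is modelled on parameter rules in Tikhonov regularization. The main results, Theorems 4.1 and 4.2, say the following as $\varepsilon,\eta\to0$.

1. For all convex data, if $\varepsilon$ is small enough relative to $\eta$, the weights stay bounded if and only if the scalarized bilevel problem has a solution. The accumulation points are then properly efficient solutions of $(S)$. No data-independent rule with $\varepsilon>0$ works for all $C^\infty$ convex data.

2. For convex polynomials $f_j$ of degree at most $d\ge 2$ and linear lower level constraints, the rule $\varepsilon=O(\eta^d)$ suffices. It is also necessary for this class when $m\ge3$ and $d$ is even.

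3. In the setting of item 2, with no solvability assumption, the values converge at the rate $\eta^{1/(N+1)}$, where
$$\kappa=\max\Big\{1,\frac{d-1}2\Big\},\qquad N=(d-1)(\kappa+\kappa^2+\dots+\kappa^{m-1}).\tag{1.1}$$
The exponent does not depend on $p$ or $q$, and it is sharp for all $m\ge2$ and even $d$.

The positive results in items 2 and 3 extend to real analytic convex objectives, for a suitable $d$. They also allow additional polyhedral convex terms.

The main tool is Theorem 3.1. The density theorem of Arrow, Barankin and Blackwell [2] approximates efficient points by minimizers of positive weighted sums, but gives no rate. For the above class, we show that an efficient point can be approached within $O(\delta)$ using weights of size $O(\delta^{-N})$. We are not aware of an earlier sharp result of this kind. The nearest quantitative results that we know are the error bounds for convex polynomial systems in [6, 10], which behave differently. For quadratic objectives $N=m-1$, whereas the error bound exponent of a system of $m$ convex quadratic inequalities can be as small as $2^{-m}$ [6, Example 3.1].

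Section 2 collects the preliminaries, and Section 3 proves the density theorem. Section 4 treats the regularized problem. Section 5 gives necessary and sufficient conditions for all properly efficient solutions of $(S)$. Section 6 concludes.

## 2. PRELIMINARIES

We write $z=(x,y)$, and $\|\cdot\|$ is the Euclidean norm. Vector inequalities are componentwise. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1. Background of convex analysis

Let $\psi_Z$ be the indicator function of $Z$. For a proper convex function $h$, we denote its conjugate by $h^*$ and set $h_Z^*=(h+\psi_Z)^*$. For $a\geq0$, the relation $z^*\in\partial_ah(\bar z)$ means that $h(\bar z)+h^*(z^*)-\langle z^*,\bar z\rangle\le a$. We use three classical facts.

**(F1)** [16] For each matrix $B$ there is $C$ such that $\operatorname{dist}(y,\{w:Bw\le b\})\le C\|(By-b)_+\|$ for all $y$ and all $b$ for which the set is nonempty.

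**(F2)** [20, Section 8] A finite convex function that is affine on one line is affine, with the same slope, on all parallel lines. The directions of such lines, together with $0$, form a subspace.

**(F3)** [20, Theorem 21.2] On a subspace $V$, consider finitely many finite convex functions $g_i$ and affine functions $a_j$ with $a_j(0)\le0$. Suppose that no point of $V$ satisfies all the inequalities $g_i<0$ and $a_j\le0$. Then some nonnegative combination of these functions, in which some $g_i$ has a positive coefficient, is nonnegative on $V$.

For a finite convex function $\varphi$ on $\mathbb R^p\times\mathbb R^q$, define the subspace
$$L(\varphi)=\{u\in\mathbb R^q:\ \varphi(x,y+tu)=\varphi(x,y)\ \text{ for all }x,y,t\}.$$

**Definition 2.1.** Let $d\ge2$. A convex $C^\infty$ function $\varphi$ on $\mathbb R^p\times\mathbb R^q$ has *type at most $d$* if, for all $(x,y)\in Z$ and $u\in\mathbb R^q$, the function $t\mapsto\varphi(x,y+tu)$ is affine on $\mathbb R$ whenever its derivatives of orders $2,\dots,d$ vanish at $0$.

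**Remark 2.1.**

i) A convex polynomial of degree at most $d$ has type at most $d$.

ii) A real analytic convex function on $\mathbb R^p\times\mathbb R^q$ has type at most $d$ for some $d$. Indeed, by (F2) it suffices to consider unit vectors $u$ orthogonal to the directions in $\mathbb R^q$ along which $\varphi$ is affine. The pairs $(z,u)$ for which the derivatives of orders $2,\dots,d$ vanish form compact sets. These sets decrease with $d$ and have empty intersection, so one of them is empty.

iii) Nonnegative combinations preserve type at most $d$. Along a line, the second derivatives of the terms are nonnegative. If their sum is $O(|t|^{d-1})$, then so is each of them.

**Lemma 2.1.** *Let $\varphi$ have type at most $d$, and let $R>0$. There is $C$ such that, for $(x,y)\in Z$ and $\|h\|\le R$,*
$$\operatorname{dist}(h,L(\varphi))^d\le C\max_{0\le t\le1}|\varphi(x,y+th)-\varphi(x,y)|.$$

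*Proof.* We may assume that $h=l+su$, with $l\in L(\varphi)$, $0<s\le R$, and $u$ a unit vector in $L(\varphi)^\perp$. The maximum equals $\max_{[0,s]}|g|$, where $g(t)=\varphi(x,y+tu)-\varphi(x,y)$.

By Definition 2.1 and (F2), the Taylor polynomial $P$ of $g$ of degree $d$ at $0$ is nonzero. By compactness, the norm of its coefficient vector is bounded below uniformly in $(x,y,u)$. Equivalence of norms on polynomials gives $\max_{[0,\sigma]}|P|\ge c\sigma^d$ for $\sigma\le1$. The remainder is uniformly $O(\sigma^{d+1})$. Hence $\max_{[0,\sigma]}|g|\ge c\sigma^d$ for $\sigma\le\sigma_0$, with a uniform $\sigma_0\in(0,R]$. Take $\sigma=s\sigma_0/R$. □

### 2.2. Background of multiobjective optimization

Let $g$ be a vector function on a set $\mathscr A$. A point $\bar z\in\mathscr A$ is *efficient* if $z\in\mathscr A$ and $g(z)\le g(\bar z)$ imply $g(z)=g(\bar z)$. It is *properly efficient* if there is $M>0$ such that, whenever $z\in\mathscr A$ and $g_i(z)<g_i(\bar z)$, some index $j$ satisfies
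$$g_i(\bar z)-g_i(z)\le M\,(g_j(z)-g_j(\bar z)).$$
Such a point is efficient. When $\mathscr A$ and $g$ are convex, the properly efficient points are exactly the minimizers of the sums $\mu^\top g$ with all $\mu_j>0$ [11].

Since $G$ may be nonconvex, weighted sums can miss solutions of $(S)$. We therefore call a *scalarization* any function
$$\Phi(z)=\max_{\lambda\in\Lambda}\lambda^\top(F(z)-a),$$
where $a\in\mathbb R^k$ and $\Lambda\subset\operatorname{int}\mathbb R^k_+$ is nonempty and compact. Such a function is convex and Lipschitz on $Z$. A singleton $\Lambda$ gives the weighted sums of [18]. For $0<\rho\le1/k$, put
$$\Lambda_\rho=\Big\{\lambda:\ \lambda_i\ge\rho\text{ for all }i,\ \sum_i\lambda_i=1\Big\}.$$
The next lemma is a form of the Tchebycheff characterization of Choo and Atkins [8].

**Lemma 2.2.** *A minimizer of a scalarization on $G$ is properly efficient for $(S)$. Conversely, if $\bar z$ is properly efficient for $(S)$, then, for some $\rho\in(0,1/k]$,*
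$$\Phi_\rho(z):=\max_{\lambda\in\Lambda_\rho}\lambda^\top(F(z)-F(\bar z))\ge0\qquad\text{for all }z\in G.$$

*Proof.* For $z\in G$, set $e=F(z)-F(\bar z)$ and $\bar e=\max_je_j$. If $\bar z$ minimizes $\Phi$, then $0\le\Phi(z)-\Phi(\bar z)\le\lambda^\top e$ for some $\lambda\in\Lambda$. Thus $e_i<0$ implies $\bar e>0$ and $-e_i\le\bar e\sum_j\lambda_j/\lambda_i$. The last factor is bounded on $\Lambda$.

Conversely, proper efficiency gives $\bar e\ge0$ and $e_i\ge-M\bar e$ for all $i$. For $\rho=1/(k(1+M))$, we obtain $\Phi_\rho(z)=(1-k\rho)\bar e+\rho\sum_ie_i\ge0$. □

### 2.3. Scalarization of the lower level problem

Let $W=\{\mu\in\mathbb R^m:\mu_j\ge1\text{ for all }j\}$ and $|\mu|=\sum_j\mu_j$. Define
$$v_\mu(x)=\min_{y\in Y(x)}\mu^\top f(x,y),\qquad r(z,\mu)=\mu^\top f(x,y)-v_\mu(x).$$
The function $r$ is nonnegative on $Z\times W$, and it is continuous there by Berge's theorem. By [11],
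$$G=\{z\in Z:\ r(z,\mu)=0\text{ for some }\mu\in W\}.\tag{2.1}$$
If $r(z,\mu)=0$, then $|\mu|$ is a valid trade-off bound $M$ for the follower at $z$.

We denote the efficient set of $\mathscr P(x)$ by $\mathscr E(x)$. The quantitative results use the following assumption, with $\kappa$ and $N$ given by (1.1).

$(\mathscr H)$ Each $f_j$ has type at most $d$, and $Z=\{(x,y):x\in X,\ Ax+By\le b\}$ for some matrices $A,B$ and some vector $b$.

Under $(\mathscr H)$, the lower semicontinuity of $Y(\cdot)$ follows from (F1).

## 3. APPROXIMATION OF THE EFFICIENT SOLUTIONS OF THE LOWER LEVEL PROBLEM

In this section, we determine how large the weights must be in order to approach an efficient point. The first lemma uses a translation argument familiar from the stability theory of weakly analytic convex constraints [3].

**Lemma 3.1.** *Assume $(\mathscr H)$. Let $(x_n,y_n)\to(x,y)$ in $Z$, let $y'\in Y(x)$, and set $w_n=y_n+\frac12(y'-y)$. Then $w_n\in Y(x_n)$ for large $n$. Moreover, $\operatorname{gph}\mathscr E$ is closed.*

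*Proof.* Let $w=\frac12(y+y')$. A linear constraint that is strict at $(x,w)$ holds at $(x_n,w_n)$ for large $n$. A constraint that is active at $(x,w)$ is active at both $(x,y)$ and $(x,y')$, so it takes the same value at $(x_n,w_n)$ and $(x_n,y_n)$. This proves the first claim.

Now let $y_n\in\mathscr E(x_n)$ and $f(x,y')\le f(x,y)$. If $f_j(x,w)<f_j(x,y)$, then $f_j(x_n,w_n)<f_j(x_n,y_n)$ for large $n$. Otherwise, convexity makes $f_j(x,\cdot)$ constant on $[y,y']$. Then $y'-y\in L(f_j)$ by Lemma 2.1, and $f_j(x_n,w_n)=f_j(x_n,y_n)$. Since $y_n$ is efficient, the first case occurs for no $j$. Hence $f(x,y')=f(x,y)$, and $y\in\mathscr E(x)$. □

The next lemma is the origin of the number $\kappa$. Its proof uses the nonnegativity of the Hessian in the manner of Glaeser's inequality [13].

**Lemma 3.2.** *Let $\varphi$ have type at most $d$, and let $(x,0)\in Z$. Write $\varphi(y)$ for $\varphi(x,y)$. Let $T\subset\mathbb R^q$ be a subspace orthogonal to $\nabla\varphi(0)$, let $P_T$ be the orthogonal projection onto $T$, and set $T'=T\cap L(\varphi)$. Then, for all $y$ near $0$,*
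$$\operatorname{dist}(y,T')\le C\Big(\operatorname{dist}(y,T)^{1/\kappa}+\|P_T\nabla\varphi(y)\|^{1/(d-1)}\Big).$$

*Proof.* Let $Q=\nabla^2\varphi(0)$ and $T^Q=\{w:Qw\perp T\}$. Projecting $Q^{1/2}y$ orthogonally onto $Q^{1/2}T$ shows that $T+T^Q=\mathbb R^q$. Fix a complement of $T$ contained in $T^Q$. Write
$$y=w+v+l,$$
with $w$ in this complement, $v\in T\cap(T')^\perp$ and $l\in T'$. The three components are linear in $y$, and $\|w\|\le C\operatorname{dist}(y,T)$. Also $\nabla\varphi(y)=\nabla\varphi(w+v)$.

With $H(u)=\langle\nabla^2\varphi(u)v,v\rangle$, we have
$$\langle\nabla\varphi(y),v\rangle=\langle\nabla\varphi(w),v\rangle+\int_0^1H(w+tv)\,dt.\tag{3.1}$$
Since $\langle\nabla\varphi(0),v\rangle=\langle Qw,v\rangle=0$, the first term on the right is at least $-C\|w\|^2\|v\|$.

Near $0$, the second derivatives of $H$ are bounded by $C\|v\|^2$. Therefore
$$H(tv)-2H(w+tv)+H(2w+tv)\le C\|w\|^2\|v\|^2.$$
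As $H(2w+tv)\ge0$, it follows that
$$H(w+tv)\ge\tfrac12H(tv)-C\|w\|^2\|v\|^2.\tag{3.2}$$

The function $t\mapsto\varphi(tv)$ is convex and has derivative zero at $0$, so it is nondecreasing on $[0,1]$. The subspace $T\cap(T')^\perp$ meets $L(\varphi)$ only at $0$, so $\operatorname{dist}(v,L(\varphi))\ge c\|v\|$. Lemma 2.1 now yields
$$\int_0^1H(tv)\,dt=\langle\nabla\varphi(v),v\rangle\ge\varphi(v)-\varphi(0)\ge c\|v\|^d.\tag{3.3}$$

Combining (3.1)–(3.3), we get $c\|v\|^d\le\big(\|P_T\nabla\varphi(y)\|+C\|w\|^2\big)\|v\|$. Hence
$$\|v\|\le C\Big(\|w\|^{2/(d-1)}+\|P_T\nabla\varphi(y)\|^{1/(d-1)}\Big).$$
Finally, $\operatorname{dist}(y,T')\le\|w\|+\|v\|$ and $1/\kappa=\min\{1,2/(d-1)\}$. □

**Theorem 3.1.** *Assume $(\mathscr H)$, and let $x\in X$ and $\bar y\in\mathscr E(x)$. There is $C$, which may depend on $(x,\bar y)$, such that for every sufficiently small $\delta>0$ one can find $\mu\in W$ and $y\in Y(x)$ with*
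$$r((x,y),\mu)=0,\qquad\|y-\bar y\|\le C\delta,\qquad|\mu|\le C\delta^{-N}.$$

*Proof.* We omit $x$ and write $Y=Y(x)$. After translations, $\bar y=0$ and $f(0)=0$.

*Step 1. A finite sequence of weights.* This step is a version of the sequential description of Pareto optima by Che, Kim, Kojima and Ryan [7].

Set $V_0=\mathbb R^q$ and $I_0=\emptyset$. Suppose that we have a subspace $V_{i-1}$ and a set $I_{i-1}\subsetneq\{1,\dots,m\}$ such that $f_j$ is linear on $V_{i-1}$ for $j\in I_{i-1}$. Since $0$ is efficient, no $y\in Y\cap V_{i-1}$ satisfies
$$f_j(y)\le0\quad(j\in I_{i-1}),\qquad f_j(y)<0\quad(j\notin I_{i-1}).$$
Apply (F3), counting the constraints of $Y$ among the affine functions. We obtain $\nu^i\in\mathbb R^m_+$, with support not contained in $I_{i-1}$, such that
$$\varphi_i:=(\nu^i)^\top f\ge0\quad\text{on }Y\cap V_{i-1}.$$
Put $I_i=I_{i-1}\cup\operatorname{supp}\nu^i$ and $V_i=V_{i-1}\cap L(\varphi_i)$. The function $\varphi_i$ vanishes on $V_i$. Thus each $f_j$ with $\nu^i_j>0$ is both convex and concave on $V_i$, hence linear there.

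The construction ends with $I_s=\{1,\dots,m\}$ for some $s\le m$. Each $\varphi_i$ has type at most $d$, and
$$y\in Y\cap V_{i-1},\ \ \varphi_i(y)\le0\quad\Longrightarrow\quad y\in V_i.\tag{3.4}$$
Indeed, in this situation $\varphi_i$ vanishes on $[0,y]$, and Lemma 2.1 applies.

*Step 2. Combining the weights.* For $0<\delta<1$, set
$$\delta_i=\delta^{\kappa^{s-i}}\quad(0\le i\le s),\qquad\omega_1=1,\qquad\omega_{i+1}=\omega_i\,\delta_i^{\,d-1},\qquad\Psi_\delta=\sum_{i=1}^s\omega_i\varphi_i.$$
Every component of $\sum_i\omega_i\nu^i$ lies between $c\,\omega_s$ and $C$, and $\omega_s\ge\delta^N$. Hence $\Psi_\delta$ is a positive multiple of $\mu^\top f$ for some $\mu\in W$ with $|\mu|\le C\delta^{-N}$.

Let $y_\delta$ be the minimizer of $\Psi_\delta$ on $Y$ of least norm. It remains to prove that $\|y_\delta\|=O(\delta)$.

*Step 3. Convergence of $y_\delta$ to $0$.* Suppose that $y_\delta\to y^*$ along a sequence $\delta\to0$. By Lemma 3.1, $w_\delta=y_\delta-\frac12y^*$ eventually lies in $Y$.

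Assume that $y^*\in V_{i-1}$, which is true for $i=1$. Then $\varphi_1,\dots,\varphi_{i-1}$ take the same values at $y_\delta$ and $w_\delta$. Cancel these terms in $\Psi_\delta(y_\delta)\le\Psi_\delta(w_\delta)$, divide by $\omega_i$, and pass to the limit. This gives
$$\varphi_i(y^*)\le\varphi_i(y^*/2)\le\tfrac12\varphi_i(y^*),$$
so $y^*\in V_i$ by (3.4).

By induction, $y^*\in V_s$, and therefore $w_\delta$ also minimizes $\Psi_\delta$. Hence $\|y_\delta\|\le\|w_\delta\|$. In the limit, $\|y^*\|\le\frac12\|y^*\|$, so $y^*=0$.

*Step 4. The rate.* Suppose that $\|y_\delta\|/\delta\to\infty$ along a sequence $\delta\to0$. Pass to a subsequence on which the same constraints of $Y$ are active at $y_\delta$. By Step 3, they are also active at $0$. The corresponding equations therefore define a subspace $U$ containing $y_\delta$. Small moves from $y_\delta$ within $U$ remain in $Y$, so $\nabla\Psi_\delta(y_\delta)\perp U$.

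Let $U_i=U\cap V_i$. The functions $\varphi_1,\dots,\varphi_{i-1}$ are constant along $U_{i-1}$, and $\omega_j/\omega_i\le\delta_i^{\,d-1}$ for $j>i$. Consequently,
$$\|P_{U_{i-1}}\nabla\varphi_i(y_\delta)\|\le C\delta_i^{\,d-1}\qquad(1\le i\le s).$$
In the limit, $\nabla\varphi_i(0)\perp U_{i-1}$. Lemma 3.2 thus applies with $T=U_{i-1}$ and $T'=U_i$, and gives
$$\operatorname{dist}(y_\delta,U_i)\le C\big(\operatorname{dist}(y_\delta,U_{i-1})^{1/\kappa}+\delta_i\big).$$
Since $y_\delta\in U_0$ and $\delta_{i-1}^{1/\kappa}=\delta_i$, induction yields $\operatorname{dist}(y_\delta,U_s)\le C\delta_s=C\delta$.

Small moves from $y_\delta$ along $U_s$ preserve both feasibility and the value of $\Psi_\delta$. By minimality of the norm, $y_\delta\perp U_s$. Thus $\|y_\delta\|\le C\delta$, a contradiction. □

We also need an auxiliary error bound. Related bounds for linear, strongly convex and convex polynomial data can be found in [17], [22] and [6, 10], respectively. The comparison point in the proof comes from Benson's efficiency test [4].

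**Corollary 3.1.** *Under $(\mathscr H)$, we have $\operatorname{cl}G=\operatorname{gph}\mathscr E$, and there is $C$ such that*
$$\operatorname{dist}(z,G)\le C\,r(z,\mu)^{1/d}\qquad\text{for all }(z,\mu)\in Z\times W.$$

*Proof.* The first claim follows from Lemma 3.1 and Theorem 3.1.

Given $z=(x,y)$, let $y'$ minimize $\sum_jf_j(x,\cdot)$ on $\{w\in Y(x):f(x,w)\le f(x,y)\}$. Then $y'\in\mathscr E(x)$. For $w\in[y,y']$ and every $j$,
$$0\le f_j(x,y)-f_j(x,w)\le\mu^\top(f(x,y)-f(x,w))\le r(z,\mu).$$
By Lemma 2.1, $\operatorname{dist}(y-y',L(f_j))\le Cr(z,\mu)^{1/d}$.

The polyhedron $\{w\in Y(x):w-y'\in L(f_j)\text{ for all }j\}$ contains $y'$ and lies in $\mathscr E(x)$. It is described by a matrix that does not depend on $x$ or $y'$. By (F1), $\operatorname{dist}(y,\mathscr E(x))\le Cr(z,\mu)^{1/d}$ with a uniform $C$. The first claim completes the proof. □

The next example shows that the exponent $N$ cannot be lowered. Its chain structure is borrowed from [6, Example 3.1]. The additional term $w^2(1-v)^2$ produces the factor $\kappa$.

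**Example 3.1.** Let $d\ge2$ be even, $X=\{0\}$ and $Y=[0,1]^m$. We omit $x$. Set
$$\chi(w,v)=\begin{cases}v^2,&d=2,\\ v^d+w^2(1-v)^2+16(w^2+w^4),&d\ge4.\end{cases}$$
This polynomial is convex on $\mathbb R^2$. Indeed, for $d\ge4$ we have $\chi_{vv}\ge12v^{d-2}+2w^2$ and $\chi_{ww}\ge32+192w^2$, while
$$\chi_{wv}^2=16w^2(1-v)^2\le w^2(64+32v^{d-2})\le\chi_{vv}\chi_{ww}.$$
With $y_0=0$, define
$$f_j(y)=y_j^d+\chi(y_{j-1},y_j)-y_{j-1},\qquad j=1,\dots,m.$$
The inequality $f(y)\le f(0)=0$ forces successively $y_1=0,\dots,y_m=0$. So the origin is efficient. We claim that, for every $\mu\in W$, the minimizer $y^\mu$ of $\mu^\top f$ on $Y$ satisfies
$$\|y^\mu\|\ge c\,|\mu|^{-1/N}.\tag{3.5}$$

Write $y=y^\mu$. Since $|\mu|\geq1$, we may assume that $\|y\|\le1/100$. Every coordinate can then be increased within $Y$, so all partial derivatives of $\mu^\top f$ at $y$ are nonnegative.

Put $g_j=\partial f_j(y)/\partial y_j$, so that $g_j\le2d\,y_j^{d-1}$. For $j<m$, we have $\partial f_{j+1}(y)/\partial y_j\le-\frac12$. It follows that $g_m\ge0$ and $g_j\ge\mu_{j+1}/(2\mu_j)$ for $j<m$. Hence
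$$\frac1{|\mu|}\le\frac{\mu_m}{\mu_1}\le\prod_{j=1}^{m-1}4d\,y_j^{d-1}.$$
If $d=2$, the product is at most $C\|y\|^{m-1}=C\|y\|^N$. If $d\ge4$, then
$$0\le g_j=2d\,y_j^{d-1}-2y_{j-1}^2(1-y_j),$$
which gives $y_{j-1}\le Cy_j^\kappa$. Thus $y_j\le Cy_m^{\kappa^{m-j}}$, and the product is again at most $C\|y\|^N$. This proves (3.5).

## 4. THE SCALARIZED-REGULARIZED PROBLEM

### 4.1. Regularization by approximate properly efficient solutions

In [18], the constraint $y\in\mathscr M(x)$ is replaced by $\varepsilon$-proper efficiency, with $\varepsilon\in\operatorname{int}\mathbb R^m_+$. By [18, Proposition 2.2], this means that
$$\mu^\top f(x,y)\le v_\mu(x)+\mu^\top\varepsilon\quad\text{for some }\mu\in\operatorname{int}\mathbb R_+^m.\tag{4.1}$$

**Example 4.1.** Let $X=Y=[0,1]$, $f(x,y)=(0,y)$ and $F(x,y)=(-y,-y)$. Then $\mathscr M(x)=\{0\}$, and every point $(x,0)$ solves $(S)$. For any $\varepsilon\in\operatorname{int}\mathbb R^2_+$, every $y\in Y$ satisfies (4.1) with $\mu=(1/\varepsilon_1,1)$. Hence $(0,1)$ solves all the regularized problems of [18], although it is not feasible for $(S)$. So [18, Theorem 3.1] does not hold as stated.

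The cause is that a large weight on one objective enlarges the tolerance for all the others. We remove this effect and also control the size of the weights.

### 4.2. Regularization with penalized weights

Fix a scalarization $\Phi$. For scalars $\varepsilon\ge0$ and $\eta>0$, consider
$$(S^\Phi_{\varepsilon,\eta})\qquad\min\big\{\Phi(z)+\eta|\mu|:\ (z,\mu)\in Z\times W,\ r(z,\mu)\le\varepsilon\big\}.$$
This problem has a solution, because its feasible set is nonempty and closed and its objective is continuous and coercive on that set. Put
$$\alpha=\inf_G\Phi,\qquad\Sigma=\{z\in G:\Phi(z)=\alpha\},\qquad K^*=\inf\{|\mu|:\ \mu\in W,\ z\in\Sigma,\ r(z,\mu)=0\}.$$

**Lemma 4.1.** *For each $\eta>0$ there is $\varepsilon_0(\eta)>0$ such that, if $\varepsilon\le\varepsilon_0(\eta)$, every solution $(z,\mu)$ of $(S^\Phi_{\varepsilon,\eta})$ satisfies $\operatorname{dist}(z,G)<\eta^2$.*

*Proof.* Comparison with a feasible point whose weight is $(1,\dots,1)$ gives
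$$|\mu|\le K_\eta:=m+(\max_Z\Phi-\min_Z\Phi)/\eta.$$
By (2.1), $r$ is positive on the compact set $\{(z,\mu)\in Z\times W:|\mu|\le K_\eta,\ \operatorname{dist}(z,G)\ge\eta^2\}$. Choose $\varepsilon_0(\eta)>0$ smaller than the minimum of $r$ on this set, or arbitrarily if the set is empty. □

We can now state the main result.

**Theorem 4.1.** *Let $\varepsilon_n\ge0$ and $\eta_n>0$ tend to $0$, and let $(z_n,\mu_n)$ solve $(S^\Phi_{\varepsilon_n,\eta_n})$. Assume one of the following:*

*(A) $\varepsilon_n\le\varepsilon_0(\eta_n)$ for all $n$;*

*(B) $(\mathscr H)$ holds and $\varepsilon_n=O(\eta_n^d)$.*

*Then the following assertions hold.*

*i) $\operatorname{dist}(z_n,G)=O(\eta_n)$ and $\Phi(z_n)\to\alpha$.*

*ii) If $\Sigma\ne\emptyset$, then $(\mu_n)$ is bounded and $|\Phi(z_n)-\alpha|=O(\eta_n)$. Every accumulation point of $(z_n)$ lies in $\Sigma$ and is a properly efficient solution of $(S)$. Moreover, $|\mu_n|\to K^*$ in case (A), and also in case (B) if $\varepsilon_n=o(\eta_n^d)$.*

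*iii) If $\Sigma=\emptyset$, then $|\mu_n|\to\infty$.*

*iv) In case (B), whether or not $\Sigma$ is empty, every accumulation point of $(z_n)$ minimizes $\Phi$ on $\operatorname{gph}\mathscr E$, and*
$$|\Phi(z_n)-\alpha|=O\big(\eta_n^{1/(N+1)}\big),\qquad|\mu_n|=O\big(\eta_n^{-N/(N+1)}\big).$$

*Proof.* Let $\theta_n=\operatorname{dist}(z_n,G)$. In case (A), $\theta_n\le\eta_n^2$ by Lemma 4.1. In case (B), $\theta_n\le C\varepsilon_n^{1/d}$ by Corollary 3.1. In both cases $\theta_n=O(\eta_n)$. Since $\Phi$ is Lipschitz on $Z$,
$$\Phi(z_n)\ge\alpha-C\theta_n.\tag{4.2}$$
Optimality gives
$$\Phi(z_n)+\eta_n|\mu_n|\le\Phi(z)+\eta_n|\mu|\qquad\text{whenever }(z,\mu)\in Z\times W,\ r(z,\mu)=0.\tag{4.3}$$

*Property i).* By (2.1) and (4.3), $\limsup\Phi(z_n)\le\Phi(z)$ for every $z\in G$. Together with (4.2), this proves i).

*Properties ii) and iii).* Suppose that a subsequence of $(z_n,\mu_n)$ converges to $(\bar z,\bar\mu)$. Continuity gives $r(\bar z,\bar\mu)=0$ and $\Phi(\bar z)=\alpha$. Thus
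$$\bar z\in\Sigma\qquad\text{and}\qquad|\bar\mu|\ge K^*.\tag{4.4}$$
If $\Sigma=\emptyset$, then $(\mu_n)$ has no bounded subsequence, which proves iii).

If $\Sigma\ne\emptyset$, then (4.3) gives $\Phi(z_n)+\eta_n|\mu_n|\le\alpha+\eta_nK^*$. With (4.2), we obtain
$$|\mu_n|\le K^*+C\theta_n/\eta_n,\qquad-C\theta_n\le\Phi(z_n)-\alpha\le\eta_nK^*.$$
These estimates, (4.4) and Lemma 2.2 prove ii). For the last assertion of ii), note that $\theta_n=o(\eta_n)$ in the stated cases.

*Property iv).* The first claim follows from i) and Corollary 3.1. In particular, some $\bar z\in\operatorname{gph}\mathscr E$ satisfies $\Phi(\bar z)=\alpha$. Apply Theorem 3.1 at $\bar z$ with $\delta=\eta_n^{1/(N+1)}$, and insert the resulting pair in (4.3). For large $n$,
$$\Phi(z_n)+\eta_n|\mu_n|\le\alpha+C\delta+C\eta_n\delta^{-N}\le\alpha+C\eta_n^{1/(N+1)}.$$
Both estimates now follow from (4.2). □

**Remark 4.1.**

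1) For convex quadratic $f_j$ and linear constraints, the choice $\varepsilon_n=\eta_n^2$ gives the rate $\eta_n^{1/m}$. For real analytic convex $f_j$ and linear constraints, the choice $\varepsilon_n=e^{-1/\eta_n}$ satisfies (B) without knowledge of $d$.

2) Case (B) extends to $f_j=\varphi_j+\pi_j$, where $\varphi_j$ has type at most $d$ and $\pi_j$ is a maximum of finitely many affine functions. Give the follower additional variables $t_j$ with $\pi_j(z)\le t_j\le\max_Z\pi_j$, and the objectives $\varphi_j(z)+t_j$. The lifted problem satisfies $(\mathscr H)$, and its residual is $r(z,\mu)+\mu^\top(t-\pi(z))$. The map $z\mapsto(z,\pi(z))$ identifies the sets $G$ and $\operatorname{gph}\mathscr E$ of the two problems, and it carries regularized solutions to regularized solutions. So the conclusions transfer with the same $d$ and $N$.

### 4.3. Sharpness of the rate and of the parameter rule

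**Theorem 4.2.** *Let $\varepsilon_n\ge0$ and $\eta_n>0$ tend to $0$. In each assertion, $Z=X\times Y$ is a polytope, $\Phi$ is a weighted sum, and $(z_n,\mu_n)$ is any sequence of solutions of $(S^\Phi_{\varepsilon_n,\eta_n})$.*

*i) For all $m\ge2$ and even $d\ge 2$, there is an instance with convex polynomials $f_j$ of degree at most $d$ such that, whenever $\varepsilon_n=O(\eta_n^d)$, we have for large $n$*
$$\Phi(z_n)-\alpha\ge c\,\eta_n^{1/(N+1)},\qquad|\mu_n|\ge c\,\eta_n^{-N/(N+1)}.$$
*In this instance, $(S)$ has no efficient solution.*

*ii) For all $m\ge3$ and even $d\ge2$, there is an instance with convex polynomials $f_j$ of degree at most $d$ and $\Sigma\ne\emptyset$ such that, whenever $(\varepsilon_n/\eta_n^d)$ is unbounded, $(z_n)$ has an accumulation point outside $G$.*

*iii) Let the two sequences be given, with all $\varepsilon_n>0$. There is an instance with $m=2$, convex $C^\infty$ data and $\Sigma\ne\emptyset$ such that no accumulation point of $(z_n)$ lies in $\operatorname{cl}G$.*

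*Proof.* In each case we specify a convex function $\Phi$ and take $F_1=\dots=F_k=\Phi$.

*Property i).* Take Example 3.1 with $\Phi(y)=\sum_jy_j$. The origin lies in $\operatorname{cl}G$ by Theorem 3.1, but not in $G$ by (3.5). Hence $\alpha=0$ is not attained, and $(S)$ has no efficient solution.

For $\mu\in W$, the function $\mu^\top f(y)-\sum_jy_j^d$ is convex. For even $d$, we also have the elementary inequality $s^d-t^d-dt^{d-1}(s-t)\ge c|s-t|^d$. These two facts and the first order condition at $y^\mu$ give $r(y,\mu)\ge c\|y-y^\mu\|^d$ on $Y$. Since $\Phi(y)\ge\|y\|$ on $Y$, (3.5) implies
$$\Phi(z_n)\ge c\,|\mu_n|^{-1/N}-C\eta_n.$$
Combined with this inequality, each upper bound in Theorem 4.1 iv) yields the asserted lower bound for the other quantity.

*Property ii).* Let $X=\{0\}$ and $y=(t,w,u)\in[0,1]^3$. Set
$$f_1=t^2,\qquad f_2=-2t-2w,\qquad f_3=w^2+u^d,\qquad\Phi=|t+w-1|-u,$$
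and $f_j=0$ for $j>3$. The minimizer of $\mu^\top f$ is $(t_\mu,w_\mu,0)$, where
$$t_\mu=\min\{1,\mu_2/\mu_1\},\qquad w_\mu=\min\{1,\mu_2/\mu_3\}.$$
Thus $\mathscr M(0)=(0,1]^2\times\{0\}$, $\alpha=0$ and $\Sigma\ne\emptyset$.

We have $r(y,\mu)\ge\mu_3(w-w_\mu)^2+\mu_3u^d$ and $w_\mu\ge1/\mu_3$. Hence $r(y,\mu)\le\varepsilon$ implies
$$u^d\le\varepsilon w_\mu\le\varepsilon(w+\sqrt\varepsilon).$$
Fix $a\in(0,1)$. For large $n$, the point $(1-a,\,a,\,(a\varepsilon_n)^{1/d})$ is feasible with the weight $(1/(1-a),1,1/a,1,\dots,1)$. Comparing it with the solution $y_n=(t_n,w_n,u_n)$, we get
$$|t_n+w_n-1|-\varepsilon_n^{1/d}(w_n+\sqrt{\varepsilon_n})^{1/d}\le-(a\varepsilon_n)^{1/d}+C_a\eta_n,$$
where $C_a$ does not depend on $n$. In particular, $t_n+w_n\to1$.

Along a subsequence with $\varepsilon_n/\eta_n^d\to\infty$, division by $\varepsilon_n^{1/d}$ gives $\liminf w_n\ge a$. As $a<1$ is arbitrary, $y_n\to(0,1,0)\notin\mathscr M(0)$ along this subsequence.

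*Property iii).* Put $s_n=\eta_n^{1/4}$. We first choose a convex function $\gamma\in C^\infty(\mathbb R)$ that vanishes on $(-\infty,0]$, has $\gamma''>0$ on $(0,\infty)$, and satisfies
$$75\,\gamma(s_n/3)\le\varepsilon_ns_n^2\qquad\text{for all }n.$$
To do so, take smooth convex functions $\gamma_i$ that vanish on $(-\infty,1/i]$ and have $\gamma_i''>0$ elsewhere. For each $i$, only finitely many $s_n/3$ exceed $1/i$. So there is $c_i>0$ such that $75\,c_i\gamma_i(s_n/3)\le2^{-i}\varepsilon_ns_n^2$ for all $n$ and $\|c_i\gamma_i\|_{C^i[-i,i]}\le2^{-i}$. Let $\gamma=\sum_{i\ge1}c_i\gamma_i$.

Let $X=[0,1]$ and $Y=\{y\in\mathbb R^2:0\le y_2\le y_1\le1\}$. On $Z$, set
$$f_1=\frac{x^2}{4+y_1}+(4-y_2)\,\gamma\Big(\frac{x}{4-y_2}\Big),\qquad f_2=y_1,\qquad\Phi=-y_2.$$
The formula for $f_1$ is a sum of two perspective functions, so it is smooth and convex for $\|z\|<4$. To obtain a global function, multiply it by a smooth cutoff equal to $1$ for $\|z\|\le5/2$ and to $0$ for $\|z\|\ge3$. Then add a large multiple of $\gamma(\|z\|^2-4)$. This last function is convex, vanishes on $Z$, and has a positive definite Hessian for $5/2\le\|z\|\le3$. The result is a convex $C^\infty$ extension of $f_1|_Z$ to $\mathbb R^3$.

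For $x>0$, the function $f_1$ is strictly increasing in $y_2$ on $Z$, so $y_2=0$ on $\mathscr M(x)$. Also $\mathscr M(0)=\{(0,0)\}$. Hence $\Phi=0$ on $G$, and $\Sigma=G$.

For large $n$, consider $z=(s_n,1,1)\in Z$ and $\mu=(25/s_n^2,1)\in W$. The function $25/(4+y_1)+y_1$ attains its minimum over $[0,1]$ at $1$. Therefore
$$r(z,\mu)\le75\,\gamma(s_n/3)/s_n^2\le\varepsilon_n.$$
It follows that $\Phi(z_n)\le-1+25\sqrt{\eta_n}+\eta_n$. Every accumulation point of $(z_n)$ thus has $y_2=1$ and lies outside $\operatorname{cl}G$. □

By i), no regularization can always produce solutions of $(S)$ without a solvability assumption. By iii), the dependence of $\varepsilon_0$ on the data in case (A) cannot be removed.

## 5. OPTIMALITY CONDITIONS FOR PROBLEM $(S)$

The regularization in [18] was designed to provide convex subproblems satisfying the Slater condition. The present one has this property too. Following the decomposition idea of [1, 18, 19], define for $\mu\in W$ and $\xi\in\mathbb R^p$
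$$h_{\mu,\xi}(x,y)=\mu^\top f(x,y)-\langle\xi,x\rangle+(\mu^\top f)^*_Z(\xi,0).$$
Extended by $+\infty$ outside $X$, the function $v_\mu$ is proper, convex and lower semicontinuous. Its conjugate at $\xi$ is $(\mu^\top f)^*_Z(\xi,0)$. The definition of the conjugate and the equality $v_\mu^{**}=v_\mu$ give
$$\min_Zh_{\mu,\xi}=0,\qquad r(z,\mu)=\inf_{\xi\in\mathbb R^p}h_{\mu,\xi}(z)\quad(z\in Z).\tag{5.1}$$
Thus every convex constraint $h_{\mu,\xi}\le\varepsilon$ with $\varepsilon>0$ has a Slater point in $Z$.

The next theorem covers all properly efficient solutions of $(S)$, and it needs no qualification condition beyond the standing assumptions. Its use of approximate subdifferentials follows Hiriart-Urruty's approach to global optimality [15].

**Theorem 5.1.** *A point $\bar z\in G$ is properly efficient for $(S)$ if and only if there is $\rho\in(0,1/k]$ with the following property. For all $\mu\in W$ and $\tau>0$ there is $\beta>0$ such that, for every $\xi\in\mathbb R^p$, one can find $\lambda\in\Lambda_\rho$, $z_1^*,\dots,z_k^*\in\mathbb R^{p+q}$ and $a_0,\dots,a_k\ge0$ with*

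*i) $z_i^*\in\partial_{a_i}F_i(\bar z)$ for $i=1,\dots,k$;*

*ii) $\beta(\xi,0)-\sum_{i=1}^k\lambda_iz_i^*\in\partial_{a_0}(\beta\mu^\top f+\psi_Z)(\bar z)$;*

*iii) $a_0+\sum_{i=1}^k\lambda_ia_i\le\beta h_{\mu,\xi}(\bar z)+\tau$.*

*Under $(\mathscr H)$, one may take $\beta=C\tau^{1-d}$, with $C$ independent of $\mu$ and $\tau$.*

*Proof. Necessity.* By Lemma 2.2, $\Phi_\rho\ge0$ on $G$ for some $\rho$. Fix $\mu$ and $\tau$. The function $r(\cdot,\mu)$ is positive on the compact set $\{z\in Z:\Phi_\rho(z)\le-\tau\}$. Hence, for some $\beta>0$,
$$\Phi_\rho+\beta\,r(\cdot,\mu)\ge-\tau\quad\text{on }Z.\tag{5.2}$$
Under $(\mathscr H)$, Corollary 3.1 gives $\Phi_\rho\ge-Cr^{1/d}\ge-\tau-C^d\tau^{1-d}r$, which yields the stated choice of $\beta$.

Fix $\xi$ and put $g=\beta h_{\mu,\xi}+\psi_Z$. By (5.1), (5.2) and the minimax theorem on $\Lambda_\rho\times Z$, some $\lambda\in\Lambda_\rho$ satisfies $\lambda^\top F+g\ge\lambda^\top F(\bar z)-\tau$. Since the $F_i$ are finite, the formula for the conjugate of a sum [20, Theorem 16.4] provides $z_1^*,\dots,z_k^*$ such that, with $z^*=\sum_i\lambda_iz_i^*$,
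$$\sum_i\lambda_iF_i^*(z_i^*)+g^*(-z^*)=(\lambda^\top F+g)^*(0)\le\tau-\lambda^\top F(\bar z).$$
Conditions i)–iii) then hold with
$$a_i=F_i(\bar z)+F_i^*(z_i^*)-\langle z_i^*,\bar z\rangle,\qquad a_0=g(\bar z)+g^*(-z^*)+\langle z^*,\bar z\rangle.$$

*Sufficiency.* Let $z\in G$, choose $\mu\in W$ with $r(z,\mu)=0$, and fix $\tau>0$. Multiply the subgradient inequalities in i) by $\lambda_i$, add the one in ii), and use iii). This gives
$$\Phi_\rho(z)+\beta h_{\mu,\xi}(z)\ge-\tau\qquad\text{for every }\xi.$$
Since $\beta$ does not depend on $\xi$, (5.1) yields $\Phi_\rho(z)\ge-\tau$. Letting $\tau\to0$ shows that $\bar z$ minimizes $\Phi_\rho$ on $G$, and Lemma 2.2 applies. □

## 6. CONCLUSION

Relaxing the follower's problem to $\varepsilon$-proper efficiency can lead to infeasible limits. Normalizing and penalizing the weights gives convergence to properly efficient solutions for all convex data, provided that the scalarized problem is solvable and the tolerance is small enough. For convex polynomial lower level objectives under linear constraints, we obtained an explicit parameter rule and a rate that needs no solvability assumption. For even degree, the rate is sharp for all $m\ge2$, and the rule is sharp for $m\ge3$. We have not determined the corresponding exponents for nonlinear lower level constraints, nor whether the constant in Theorem 3.1 can be chosen uniformly over the efficient set.
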